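# THE PRICE OF SAMPLING IN STAGES WHEN BOUNDING THE $L_1$ DISTANCE IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice differentiable density $f$ on the line can be estimated with mean integrated absolute error at most $w$ from a sample of order $b(f)w^{-5/2}$, where $b(f)=(\int\sqrt f)^2(\int|f''|)^{1/2}$ is unknown. We require the error bound to hold for all $f$ with $b(f)\le R=w^{-\gamma}$, and ask by what factor the expected sample size must exceed $b(f)w^{-5/2}$ in the worst case. Let $0<\gamma<1/2$ and let $w$ be small. A sequential kernel procedure with a data driven bandwidth loses only a constant factor, which no procedure can do when $\gamma>1/2$. Up to logarithmic factors, the best $m$-stage procedure loses $R^{1/m}$. The loss becomes $R^{1/(2^m-1)}$ if it is known that $1/2\le\int\sqrt f\le2$, and $R^{3/(4^m-1)}$ if in addition $f$ vanishes outside $[0,1]$. The number of stages needed for a bounded loss is of order $\log(1/w)/\log\log(1/w)$ in the first case, and is asymptotic to $\log_2\log(1/w)$ and $\log_4\log(1/w)$ in the other two. The lower bounds hold for all estimators.

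*Key words and phrases:* Density estimation, mean integrated absolute error, stopping rule, multistage sampling, moment matching.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn independently from an unknown density $f$ on the real line, and that we want an estimate whose Mean Integrated Absolute Error (MIAE) is at most $w$. Put $\theta_1=\int\sqrt f$ and $\theta_2=\int|f''|$. The bounds of Devroye and Györfi (1985) show that the kernel estimate

$$\hat f_{n,h}(x)=(nh)^{-1}\sum_{i=1}^nK((x-X_i)/h)\tag{1.1}$$

does this, for a suitable $h$, when $n$ is a constant multiple of

$$N_w(f)=b(f)w^{-5/2},\qquad b(f)=\theta_1^2\theta_2^{1/2}.\tag{1.2}$$

The index $b(f)$ is invariant under changes of location and scale. Since it is unknown, the sample size has to be chosen from the data.

For a mean with unknown variance this is the problem of Stein (1945) and Chow and Robbins (1965), and Hall (1981) showed that three stages are nearly as good as fully sequential sampling. Martinsek (1992) gave sequential and two-stage procedures for densities under squared error. Kundu and Martinsek (1997) treated the MIAE. For bandwidths $cn^{-1/5}$ they proved the same first order properties for sequential and two-stage procedures. For a data driven bandwidth they obtained the error bound only in the two-stage case.

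The results of these last two papers are limits as $w\to0$ with $f$ fixed. They do not give an error bound at any particular $w$ unless more is known about $f$. Efromovich (1995) studied bounds that hold uniformly over Sobolev classes under squared error, and found that sharp adaptation is confined to smoothness indices within a factor of two. The same window occurs for confidence balls (Cai and Low (2006), Bull and Nickl (2013)). To our knowledge, the effect of the number of stages on a uniform $L_1$ guarantee has not been determined.

We require the bound $w$ for every $f$ with $b(f)\le R=w^{-\gamma}$. For $0<\gamma<1/2$ and small $w$, we construct a sequential procedure that meets this requirement with $O(N_w(f))$ observations on average. For $\gamma>1/2$ there is no such procedure. The main result gives, for $0<\gamma<1/2$ and up to a power of $\ell=\log(1/w)$, the factor by which the best $m$-stage procedure exceeds $N_w(f)$ in the worst case.

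| Known besides $b(f)\le R$ | Two stages | $m$ stages | Stages for a bounded factor |
|---|---|---|---|
| Nothing | $R^{1/2}$ | $R^{1/m}$ | $\asymp\ell/\log\ell$ |
| $1/2\le\theta_1\le2$ | $R^{1/3}$ | $R^{1/(2^m-1)}$ | $\sim\log_2\ell$ |
| This, and support in $[0,1]$ | $R^{1/5}$ | $R^{3/(4^m-1)}$ | $\sim\log_4\ell$ |

Thus the agreement between two-stage and sequential procedures disappears under a uniform guarantee. Every fixed number of stages loses a power of $1/w$, and the power depends on what is known about the tails.

The closest technical work is that of Canonne *et al.* (2022) on tolerant testing; see also Kania *et al.* (2025). Canonne *et al.* found, up to logarithms, how well a sample of one given size separates a small $L_1$ distance from a larger one. Their dense and sparse regimes correspond to a single step of our recursions in the last two rows of the table. For several stages we need one prior that is hard at all sample sizes at once. We obtain it from a Pareto law and Gaussian quadrature, within the moment matching method of Lepski *et al.* (1999), Cai and Low (2011) and Wu and Yang (2016).

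Our estimate of $\theta_2$ evaluates an empirical Scheffé set on independent data, an idea found in Devroye and Lugosi (2001) and Gerber *et al.* (2023). Our extrapolation of the stochastic error is in the spirit of Good and Toulmin (1956) and Orlitsky *et al.* (2016). Iterated logarithms as numbers of stages are familiar from batched bandits (Perchet *et al.* (2016)).

Section 2 describes the procedures, states the theorems and proves the upper bounds. Section 3 proves the lower bounds.

## 2. Bounding the $L_1$ distance uniformly

All densities considered have an absolutely continuous derivative and finite $\theta_1$ and $\theta_2$. We write $\|\cdot\|$ for the $L_1$ norm and $|S|$ for Lebesgue measure. Fix $\gamma>0$, let $R=w^{-\gamma}$, and define

$$\begin{aligned}
\mathcal F_1&=\{f:b(f)\le R\},\\
\mathcal F_2&=\{f\in\mathcal F_1:1/2\le\theta_1\le2\},\\
\mathcal F_4&=\{f\in\mathcal F_2:f=0\text{ outside }[0,1]\}.
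\end{aligned}\tag{2.1}$$

The subscript $q\in\{1,2,4\}$ will be the ratio of a geometric series.

A *sequential procedure* consists of a stopping time $T$ and an arbitrary estimate $\hat f$ based on $X_1,\ldots,X_T$. Both may use an auxiliary random variable $U$ independent of the data. The procedure has *$m$ stages* if $T=T_m$, where $T_1\le\cdots\le T_m$, $T_1$ is a function of $U$, and $T_{i+1}$ is a function of $U,X_1,\ldots,X_{T_i}$.

Put $J=\|\hat f-f\|$. A procedure is *valid* on $\mathcal F$ if $E_fJ\le w$ for all $f\in\mathcal F$. The *price of $m$ stages* is

$$A_m(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\frac{E_fT}{N_w(f)},\tag{2.2}$$

where the infimum is over all $m$-stage procedures valid on $\mathcal F$. The infimum over all valid sequential procedures is denoted by $A_\infty(\mathcal F)$.

Throughout, $c$ and $C$ are positive constants depending at most on $\gamma$, and $w$ is smaller than a constant depending only on $\gamma$. No constant depends on $f$ or $m$.

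### 2.1 *Sequential procedure*

Let $\gamma<1/2$, and let $K$ be the uniform density on $[-1,1]$. Put

$$\eta=(1-2\gamma)/20,\qquad\Delta=w^{5/4-2\eta},$$

and fix an odd integer $r\ge4/\eta$. Let $\tau$ be the smallest spacing among the first $n_0=\lceil w^{-2}\rceil$ observations. The candidate bandwidths and sample sizes are

$$\mathcal H=\{2^i\tau:w\le2^i\le w^{-10}\},\qquad\mathcal N=\{2^i:w^{-5/2}\le2^i\le w^{-4}\},$$

with $i$ an integer. *Sampling to level $n$* means drawing $n_0+4rn$ observations in all. From now on $\hat f_{n,h}$ is computed from the $n$ observations that follow the first $n_0$.

*Choice of the estimates.* At level $n$, cut the last $4rn$ observations into $2r$ blocks of length $2n$. From each block keep an independent Poisson number of observations with mean $n$, or the whole block if that number exceeds $2n$. Arrange the blocks in $r$ pairs.

For one pair and $h\in\mathcal H$, let $M(x)$ count the points of the first block in $[x-h,x+h]$. Let $D(x)$ be the number of these points in $[x-h/2,x+h/2]$ minus the number of the remaining ones. Define $D'(x)$ in the same way from the second block. Write $\langle u\rangle=(2nh)^{-1}\int u(x)dx$, and form

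$$\langle D'\operatorname{sgn}D\rangle,\qquad\langle D'D\,1_{\{M=1\}}\rangle,\qquad\langle\psi_G(M)\rangle.\tag{2.3}$$

Here $G$ is either $1$ or $G_w$, the largest power of $4$ not exceeding $\sqrt\ell$, and

$$\psi_G(k)=c_*G^{-1/2}\int_0^G(1-L_k(t))t^{-3/2}dt,$$

where $L_k$ is the Laguerre polynomial and $c_*$ is an absolute constant chosen in Lemma 2.3. Let $Z$, $Z^*$ and $W_G$ be the medians of the three statistics over the $r$ pairs. Define

$$\hat V_G(n,h)=(W_G+\Delta)^+,\qquad\hat\theta_2(n)=\max_{h\in\mathcal H}h^{-2}\max\{0,\ Z-\Delta,\ Z^*-\Delta\hat V_1(n,h)^{1/2}\}.\tag{2.4}$$

The first quantity estimates the stochastic error at sample size $Gn$. The second is a lower confidence bound for $\theta_2$. In it, $Z$ detects bias where observations are plentiful and $Z^*$ detects it where they are sparse.

Let $\varepsilon$ be a small absolute constant, chosen in Lemma 2.5. Let $\hat h_G(n)$ be the largest $h\in\mathcal H$ with $G\hat\theta_2(n)h^2\le\varepsilon^2w$, or $\min\mathcal H$ if there is none. We say that $n$ is *$G$-accepted* if

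$$\hat V_G(n,\hat h_G(n))\le\varepsilon w.\tag{2.5}$$

The sequential procedure runs through $\mathcal N$ in increasing order, stops at the first $1$-accepted level $n$, and reports $\hat f_{n,\hat h_1(n)}$. Here and below, levels are capped at $\max\mathcal N$, and a procedure that runs out of levels or stages reports an arbitrary density.

**THEOREM 2.1.** (i) *Let $0<\gamma<1/2$. For small $w$ and every $f\in\mathcal F_1$, this procedure satisfies*

$$E_fJ\le w,\qquad P_f(J>w)\le w^3,\qquad E_fT\le CN_w(f).\tag{2.6}$$

(ii) *Let $\gamma>1/2$. For small $w$ and $q=1,2,4$,*

$$A_\infty(\mathcal F_q)\ge c\,\ell^{-4}w^{1/4-\gamma/2}.$$

*Remark.* Part (i) needs no knowledge of location or scale, no continuity of $f''$, and no tail condition beyond the bound on $b(f)$. It matches the sample size of Kundu and Martinsek (1997) in order, but not in its constant. The case $\gamma=1/2$ is not decided here.

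### 2.2 *Multistage procedures*

Put

$$e_m=(1+q+\cdots+q^{m-1})^{-1},\tag{2.7}$$

and let $[y]$ be the least member of $\mathcal N$ that is at least $y$. The constants $C_1$ and $C_2$ below are chosen in the proofs.

On $\mathcal F_1$ we use the rule of Subsection 2.1, but only at the levels

$$n_i=[C_1R^{i/m}w^{-5/2}],\qquad i=1,\ldots,m.\tag{2.8}$$

On $\mathcal F_2$ and $\mathcal F_4$ we put $a=C_2R^{e_m}$ and sample to the levels

$$n_1=[aw^{-5/2}],\qquad n_{i+1}=\max\{n_i,\ [a\hat\theta_2(n_i)^{1/2}w^{-5/2}]\}.\tag{2.9}$$

We then report $\hat f_{n_m,h}$, where $h$ is the least member of $\mathcal H$ with $n_mhw^2\ge\varepsilon^{-2}$, or $\max\mathcal H$ if there is none.

**THEOREM 2.2.** *Let $0<\gamma<1/2$ and $q\in\{1,2,4\}$. For small $w$ and every $m\ge1$,*

$$\ell^{-C}R^{e_m}\le A_m(\mathcal F_q)\le CR^{e_m}.\tag{2.10}$$

*The upper bound is achieved by* (2.8) *for $q=1$ and by* (2.9) *for $q=2,4$.*

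**THEOREM 2.3.** *Let $0<\gamma<1/2$, let $m=m(w)$, and let $w\to0$.*

(i) *The price $A_m(\mathcal F_1)$ is bounded for some $m=O(\ell/\log\ell)$. If it is bounded, then eventually $m\ge c\ell/\log\ell$.*

(ii) *For $q=2,4$, the price $A_m(\mathcal F_q)$ is bounded when $m=\lceil\log_q\ell\rceil$. If it is bounded, then $m\ge\log_q\ell-O(\log\log\ell)$.*

*Remark.* The exponents come from one recursion. Suppose that we hold a fraction $x$ of the sample that $f$ requires. In the worst case, and apart from logarithms, the data can establish a need for only a fraction $x^{1/q}$. A procedure with price $a$ may take $a$ times that amount. Now

$$x_1=a/R,\quad x_{i+1}=ax_i^{1/q}\qquad\text{imply}\qquad x_i=(aR^{-e_i})^{\sigma_i},\quad\sigma_i=\sum_{j=0}^{i-1}q^{-j},\tag{2.11}$$

so $x_m$ reaches $1$ when $a=R^{e_m}$. We do not determine the logarithmic factor in (2.10).

### 2.3 *Proofs of the upper bounds*

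We assume $\gamma<1/2$ and $f\in\mathcal F_1$ in this subsection. Let $f_h(x)$ be the average of $f$ over $[x-h,x+h]$, and put $g_h=f_{h/2}-f_h$. Taylor's formula gives

$$\|f_h-f\|\le\theta_2h^2/6,\qquad\|g_h\|\le\theta_2h^2.\tag{2.12}$$

Since $\|f_h-f\|=2\int(f-f_h)^+$, for every measurable set $S$ we have

$$\|f_h-f\|\le2\int_{S^c}f+2\int_S|f_h-f|.\tag{2.13}$$

The set $S_0=\{f>(\varepsilon w/\theta_1)^2\}$ satisfies

$$\int_{S_0^c}f\le\varepsilon w,\qquad|S_0|\le\theta_1^2/(\varepsilon w).\tag{2.14}$$

**LEMMA 2.1.** *We have $b(f)\ge1$. With probability $1-O(w^6)$, the set $\mathcal H$ contains every $h=2^i\tau$ with $w\le h\theta_2^{1/2}\le1$, and $\min\mathcal H\le2w\theta_2^{-1/2}$.*

PROOF. Let $y=\max f$. Since $|f'|\le\theta_2$, we have $1=\int f\ge y^2/\theta_2$. Also $1\le\theta_1\sqrt y$. Hence $\theta_1^{-2}\le y\le\theta_2^{1/2}$ and $b(f)\ge1$.

For the rest it suffices that $w^{10}\le\tau\theta_2^{1/2}\le1$. By a union bound over pairs, the first inequality fails with probability at most $n_0^2w^{10}$. On an interval of length $y/\theta_2\le\theta_2^{-1/2}$ about a mode, $f\ge y/2$. This interval has probability at least $y^2/(2\theta_2)\ge1/(2R^2)\ge w/2$. It therefore contains two of the first $n_0$ observations except with probability $O(e^{-c/w})$. ∎

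For Poisson samples of intensity $nf$, the means of $M(x)$ and $D(x)$ are

$$\lambda(x)=2nhf_h(x),\qquad\delta(x)=2nhg_h(x).$$

Moreover $\operatorname{Var}D=\lambda$, $|\delta|\le\lambda$ and $\langle\lambda\rangle=1$. Define

$$V(n,h)=\int\min\{f_h,(f_h/(2nh))^{1/2}\}=\langle\min(\lambda,\sqrt\lambda)\rangle.$$

**LEMMA 2.2.** *For $G\ge1$,*

$$V(n,2h)\le V(n,h)\le\sqrt2\,V(n,2h),\qquad V(n,h)\le\sqrt G\,V(Gn,h),\tag{2.15}$$

$$V(n,h)\le\theta_1(2nh)^{-1/2}+\|f_h-f\|.\tag{2.16}$$

PROOF. The function $\rho(u)=\min(u,\sqrt u)$ is concave, $\rho(0)=0$, and $\rho(Gu)\ge\sqrt G\rho(u)$. The last fact gives the second part of (2.15). The three facts together give

$$(\rho(u)+\rho(v))/\sqrt2\le\rho(u+v)\le\rho(u)+\rho(v).$$

Doubling $h$ replaces $\lambda(x)$ by $\lambda(x-h)+\lambda(x+h)$, so integration gives the first part. Finally, $\rho$ is $1$-Lipschitz and $\rho(u)\le\sqrt u$, which gives (2.16). ∎

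**LEMMA 2.3.** *Put $\zeta=\langle\delta E\operatorname{sgn}D\rangle$ and $\zeta^*=\langle\delta^2e^{-\lambda}\rangle$, with expectation under Poisson sampling. There are an absolute constant $C_0$ and an event $\Omega$ of probability at least $1-w^3$ on which the conclusions of Lemma 2.1 hold and, for all $n\in\mathcal N$, $h\in\mathcal H$ and $G\in\{1,G_w\}$,*

$$|Z-\zeta|\le\Delta,\qquad|Z^*-\zeta^*|\le\Delta V(n,h)^{1/2},\tag{2.17}$$

$$V(Gn,h)\le\hat V_G(n,h)\le C_0V(Gn,h)+2\Delta,\tag{2.18}$$

$$\|\hat f_{n,h}-f_h\|\le2V(n,h)+\Delta.\tag{2.19}$$

*On $\Omega$ we also have $\hat\theta_2(n)\le\theta_2$ for all $n\in\mathcal N$.*

PROOF. Condition on the first $n_0$ observations. A Poisson variable with mean $n$ exceeds $2n$ with probability at most $e^{-n/3}$. At this cost per block, we may treat the blocks at each level as independent Poisson processes.

If $u(x)$ depends only on the points in $[x-h,x+h]$, then $u(x)$ and $u(x')$ are independent for $|x-x'|>2h$. Hence

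$$\operatorname{Var}\langle u\rangle\le(2/n)\langle\operatorname{Var}u\rangle.\tag{2.20}$$

Chebyshev's inequality gives $\delta^2\operatorname{Var}(\operatorname{sgn}D)\le4\lambda$, so $\operatorname{Var}(D'\operatorname{sgn}D)\le5\lambda$. Also $E(D1_{\{M=1\}})=\delta e^{-\lambda}$ and

$$E(D'D1_{\{M=1\}})^2=\lambda e^{-\lambda}(\lambda+\delta^2)\le C\min(\lambda,\sqrt\lambda).$$

The first two statistics in (2.3) thus have means $\zeta$ and $\zeta^*$, and variances at most $10/n$ and $CV(n,h)/n$.

For the third we use the classical facts (Szegő (1975), Sections 5.1 and 7.21)

$$EL_M(t)=J_0(2\sqrt{t\lambda}),\qquad|L_k(t)|\le e^{t/2}\quad(t\ge0),\qquad L_k'=-\sum_{j<k}L_j,\qquad L_k(0)=1,$$

where $J_0$ is the Bessel function. The ratio of $1-J_0(2\sqrt u)$ to $\min(1,u)$ lies between two positive constants for $u>0$. Direct integration shows that $G^{-1/2}\int_0^G\min(1,t\lambda)t^{-3/2}dt$ lies between $2$ and $4$ times $\min(\lambda,\sqrt{\lambda/G})$. We can therefore choose $c_*$ so that

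$$V(Gn,h)\le E\langle\psi_G(M)\rangle\le C_0V(Gn,h).$$

Furthermore $|1-L_k(t)|\le2e^{t/2}\min(1,kt)$, so $\psi_G(k)^2\le Ce^Gk$. By (2.20), the variance of the third statistic is at most $Ce^G/n$.

Each statistic is more than $w^{-\eta}$ standard deviations from its mean with probability at most $w^{2\eta}$. The median of $r$ copies is that far from the mean with probability at most $2^rw^{\eta r}\le2^rw^4$. There are $O(\ell^2)$ pairs $(n,h)$, while $n^{-1/2}\le w^{5/4}$ and $e^G=w^{-o(1)}$. Thus (2.17) and (2.18) hold outside an event of probability $o(w^3)$.

Next, $E|\hat f_{n,h}-f_h|\le\min\{2f_h,(f_h/(2nh))^{1/2}\}$. By the bounded differences inequality (Devroye (1991)), (2.19) fails for a given pair with probability at most $\exp(-n\Delta^2/2)\le\exp(-w^{-4\eta}/2)$.

The last assertion follows from (2.17), (2.18) and $\max(\zeta,\zeta^*)\le\langle|\delta|\rangle=\|g_h\|\le\theta_2h^2$. ∎

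Although $\hat\theta_2(n)$ can be far below $\theta_2$, it still controls the bias.

**LEMMA 2.4.** *On $\Omega$, let $n\in\mathcal N$, $h\in\mathcal H$ and $z=\hat\theta_2(n)h^2$. For every measurable $S\subset S_0$,*

$$\int_S|g_h|\le Cz+C\left\{z\left(V(n,h)+\frac{|S|}{nh}\right)\right\}^{1/2}+w^{1+\eta},\tag{2.21}$$

*where $C$ is absolute and does not depend on $\varepsilon$.*

PROOF. The variable $D$ is a difference of independent Poisson variables with means $(\lambda\pm\delta)/2$. For $0\le\delta<\lambda$ we have $P(D=k)/P(D=-k)=((\lambda+\delta)/(\lambda-\delta))^k$. Hence

$$E\operatorname{sgn}D=E\tanh\{|D|\operatorname{artanh}(\delta/\lambda)\}\ge E\tanh(|D|\delta/\lambda).$$

If $\lambda\ge1$, then $ED^2=\lambda+\delta^2$ and $ED^4\le32(ED^2)^2$. The Paley–Zygmund inequality then gives $P(D^2\ge\lambda/2)\ge1/128$. By symmetry and continuity, $\delta E\operatorname{sgn}D$ is always nonnegative, and

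$$\delta E\operatorname{sgn}D\ge c\min(|\delta|,\delta^2/\sqrt\lambda)\qquad\text{when }\lambda\ge1.$$

Apply the Cauchy–Schwarz inequality separately on $\{\lambda\ge1\}$ and on $S\cap\{\lambda<1\}$. This yields

$$\int_S|g_h|\le C\zeta+C(\zeta V(n,h))^{1/2}+C(\zeta^*|S|/(nh))^{1/2}.\tag{2.22}$$

On $\Omega$ we have $\zeta\le z+2\Delta$ and $\zeta^*\le z+2\Delta\hat V_1(n,h)^{1/2}$. It remains to bound the terms that contain $\Delta$.

If $\theta_2h^2\le w^{1+\eta}$, then (2.21) follows directly from (2.12). Otherwise choose $h_*=2^{-j}h$ with $w^{1+\eta}/4<\theta_2h_*^2\le w^{1+\eta}$. Then

$$\theta_1^2/(nh_*)\le2Rw^{2-\eta/2}\le w^{3/2+9\eta}.$$

By Lemma 2.2 and (2.18), both $V(n,h)$ and $\hat V_1(n,h)$ are $O(w^{3/4+9\eta/2})$. By (2.14), $|S|/(nh)\le w^{1/2}$. The three contributions of $\Delta$ to (2.22) are therefore $O(w^{5/4-2\eta})$, $O(w^{1+5\eta/4})$ and $O(w^{17/16})$. Each is $o(w^{1+\eta})$, because $\eta<1/20$. ∎

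**LEMMA 2.5.** *There are absolute constants $\varepsilon\le1/32$ and $C_1\ge1$ such that the following hold on $\Omega$, for $n\in\mathcal N$ and $G\in\{1,G_w\}$.*

(i) *If $n$ is $G$-accepted and $Gn\in\mathcal N$, then $\|\hat f_{Gn,\hat h_G(n)}-f\|\le w/2$.*

(ii) *If $n\ge C_1N_w(f)/\sqrt G$, then $n$ is $G$-accepted.*

PROOF. Let $h_0$ be the largest member of $\mathcal H$ with $G\theta_2h_0^2\le\varepsilon^2w$. By Lemma 2.1 it exists, and $G\theta_2h_0^2>\varepsilon^2w/4$. Since $\hat\theta_2(n)\le\theta_2$, the bandwidth $h=\hat h_G(n)$ satisfies $h\ge h_0$ and $G\hat\theta_2(n)h^2\le\varepsilon^2w$.

(i) Partition the line into intervals of length $h$, with probabilities $p_i$. The window about any point contains the interval in which that point lies. Thus

$$\tfrac12\sum_i\min\{p_i,1/(Gn)\}\le V(Gn,h)\le\varepsilon w.$$

Let $S$ be the part of $S_0$ covered by the intervals with $p_i\ge1/(Gn)$. Then $\int_{S^c}f\le3\varepsilon w$ and $|S|\le2Gnh\varepsilon w$. For $h'=2^{-j}h\in\mathcal H$ with $j\ge0$, we get from (2.15)

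$$V(n,h')+|S|/(nh')\le3\cdot2^jG\varepsilon w,\qquad\hat\theta_2(n)h'^2\le4^{-j}\varepsilon w/G.$$

Lemma 2.4 gives $\int_S|g_{h'}|\le C2^{-j/2}\varepsilon w+w^{1+\eta}$. Sum over these $O(\ell)$ bandwidths. The functions $g_{h'}$ telescope, and the bias remaining below $\min\mathcal H$ is $O(w^2)$. By (2.13), $\|f_h-f\|\le C\varepsilon w$. By (2.19), the total error is also at most $C\varepsilon w$, with $C$ absolute. This is at most $w/2$ for small $\varepsilon$.

(ii) By (2.18), Lemma 2.2 and (2.12),

$$\hat V_G(n,h)\le C_0V(Gn,h_0)+2\Delta\le C_0w\left(\frac{N_w(f)}{\varepsilon n\sqrt G}\right)^{1/2}+C_0\varepsilon^2w+2\Delta.$$

Take $\varepsilon\le1/(3C_0)$ and $C_1=9C_0^2\varepsilon^{-3}$. ∎

All our procedures have $J\le2$ and $T\le Cw^{-4}$. The event $\Omega^c$ thus adds at most $2w^3$ to $E_fJ$ and at most $C/w$ to $E_fT$. In each of the following proofs it is enough to show that $J\le w/2$ on $\Omega$, and to bound the final level on $\Omega$.

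PROOF OF THEOREM 2.1(i). By Lemma 2.5 with $G=1$, the procedure stops at a level not exceeding $2C_1N_w(f)$, and then $J\le w/2$. ∎

PROOF OF THE UPPER BOUND IN THEOREM 2.2. For $q=1$, the rule (2.8) stops no later than the first $i\ge1$ with $R^{i/m}\ge b(f)$. Since $1\le b(f)\le R$, the final level is at most $2C_1R^{1/m}N_w(f)$. Lemma 2.5(i) bounds the error.

Now let $q\in\{2,4\}$ and $f\in\mathcal F_q$. Take $C_2\ge1$; the constants $c$ and $C$ below do not depend on $C_2$. We have $b(f)/4\le\theta_2^{1/2}\le4b(f)$, so $n_m\le8aN_w(f)$. This is the required bound on the sample size. Since $R=o(w^{-1/2})$, Lemma 2.1 shows that the final bandwidth satisfies

$$\varepsilon^{-2}\le n_mhw^2<2\varepsilon^{-2}.$$

Put $\beta(t)=\int_{S_0}|f_t-f|$. If $\beta(h)\le\varepsilon w$, then $\|f_h-f\|\le4\varepsilon w$ by (2.13), and $J\le16\varepsilon w\le w/2$ by (2.16) and (2.19).

Suppose instead that $\beta(h)>\varepsilon w$. Let $j\ge0$ be the largest integer with $\beta(2^{-j}h)>\varepsilon w2^{-\eta j/2}$. It exists by (2.12). Put $h'=2^{-j}h$ and $s=2^{-\eta j/2}$. Then

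$$h'\ge c\sqrt{ws}/R,\qquad\int_{S_0}|g_{h'}|\ge\beta(h')-\beta(h'/2)\ge cws,\qquad\|f_{h'/2}-f\|\le4\varepsilon w.\tag{2.23}$$

The first inequality comes from $\theta_2h'^2\ge\varepsilon ws$. Together with $h\le C\sqrt w$, it gives $2^j\le CR^2\le1/w$. Hence $s\ge w^{\eta/2}$ and $h'\in\mathcal H$.

Set $x_i=n_ih'w^2$. Then

$$cas/R\le x_1\le\cdots\le x_m\le2\varepsilon^{-2}2^{-j}.\tag{2.24}$$

In particular $w^2\le x_i\le C$. Lemma 2.2 and (2.23) give

$$V(n_i,h')\le V(n_i,h'/2)\le Cwx_i^{-1/2}.$$

We have $|S_0|\le C/w$ when $q=2$, and $|S_0|\le1$ when $q=4$. In both cases

$$V(n_i,h')+|S_0|/(n_ih')\le Cwx_i^{-2/q}.$$

Insert this and (2.23) into (2.21). Since $w^{1+\eta}=o(ws)$, we obtain $\hat\theta_2(n_i)h'^2\ge cws^2x_i^{2/q}$. By (2.9),

$$x_{i+1}\ge cas\,x_i^{1/q}.$$

Now use (2.11), where $1\le\sigma_m<2$. If $cC_2\ge1$, then

$$x_m\ge(cC_2s)^{\sigma_m}\ge cC_2s^2\ge cC_22^{-j}.$$

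For large $C_2$ this contradicts (2.24). ∎

PROOF OF SUFFICIENCY IN THEOREM 2.3. For $q=2,4$, the quantity $R^{e_m}$ is bounded when $q^m\ge\ell$, so the preceding result applies.

For $q=1$, put $G=G_w$. Start at $\min\mathcal N$, and multiply the level by $\sqrt G$ at each stage until a $G$-accepted level $n_*$ is reached. By Lemma 2.5(ii), $n_*\le CN_w(f)$, and this takes $O(\ell/\log\ell)$ stages.

Then double the level until it is $1$-accepted or equals $Gn_*$. Use the bandwidth $\hat h_1(n)$ in the first case and $\hat h_G(n_*)$ in the second. This takes at most $\log_2G$ further stages. By Lemma 2.5, the final level is at most $CN_w(f)$ and $J\le w/2$. ∎

## 3. Lower bounds for multistage and sequential procedures

We construct a prior under which $f$ is hard to estimate, but which at each smaller sample size is indistinguishable from a prior on easier densities. Let $\mu$ be the probability measure with density $t^{-2}$ on $[1,1/w)$ and an atom of mass $w$ at $1/w$. For a probability measure $\nu$ on $[0,\infty)$, write

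$$I_0(\nu)=\nu((0,\infty)),\qquad I_{1/2}(\nu)=\int\sqrt t\,d\nu.$$

Thus $I_0(\mu)=1$, $I_{1/2}(\mu)\le2$ and $\int t\,d\mu=1+\ell$. Put $d=\lceil\ell\rceil$.

**LEMMA 3.1.** *For $2\le v<1/w$ there is a probability measure $\mu_v$ on $\{0\}\cup[1,1/w]$ that agrees with $\mu$ on $(v,\infty)$, has the same moments as $\mu$ up to order $2d$, and satisfies*

$$I_0(\mu_v)\le C\ell^4/v,\qquad I_{1/2}(\mu_v)\le C\ell^3/\sqrt v.\tag{3.1}$$

PROOF. Let $t_i\in(1,v)$ and $\omega_i>0$ be the nodes and weights of the $d$-point Gaussian quadrature for $dt/t$ on $[1,v]$. This rule is exact for polynomials of degree at most $2d-1$ (Szegő (1975), Section 3.4).

Replace the restriction of $\mu$ to $[1,v]$ by masses $\omega_i/t_i$ at the $t_i$, and a mass at $0$ that preserves the total. The moments of orders $0,\ldots,2d$ are unchanged. Consequently the mass at $0$ equals $\int_1^v\prod_i(1-t/t_i)^2t^{-2}dt$, and is nonnegative.

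Let $Q_i$ be the polynomial of degree $d-1$ that equals $1$ at $t_i$ and $0$ at the other nodes. Expansion in Legendre polynomials gives $\max_{[1,v]}Q_i^2\le d^2(v-1)^{-1}\int_1^vQ_i^2$. Therefore

$$\omega_i=\int_1^vQ_i^2\frac{dt}t\le\frac{d^2\log v}{v-1}\int_1^vQ_i^2\,dt=\frac{d^2\log v}{v-1}\,\omega_it_i.$$

Thus every $t_i\ge cv/\ell^3$. Since $\sum\omega_i=\log v\le\ell$, the nodes contribute at most the amounts in (3.1). The part of $\mu$ above $v$ contributes at most $1/v$ and $2/\sqrt v$. ∎

Put $\bar N=Rw^{-5/2}$ and $\Lambda=\ell^{16}$. For a prior $\pi$, let $P_\pi$ be the joint law of $f$, $U$ and the observations.

**LEMMA 3.2.** *Let $0<\gamma<1/2$ and $q\in\{1,2,4\}$. There is a prior $\pi$ and, for each integer $n=x\bar N$ with $1/R\le x\le\Lambda^{-4}$, a prior $\pi_n$, with the following properties.*

(a) *With $\pi_n$-probability at least $1-\ell^{-2}$, we have $f\in\mathcal F_q$ and $b(f)\le\Lambda Rx^{1/q}$.*

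(b) *The laws of $(X_1,\ldots,X_n)$ under $\pi$ and $\pi_n$ are within $\ell^{-2}$ in total variation.*

(c) *Every sequential procedure valid on $\mathcal F_q$ satisfies $P_\pi(f\in\mathcal F_q,\ T>\bar N\Lambda^{-4})\ge c$.*

PROOF. We build a random density from a law $\nu$. The choice $\nu=\mu$ gives $\pi$, and $\nu=\mu_v$ gives $\pi_n$, with $v$ specified below. Fix a smooth density $f_0$ that vanishes outside $[0,1]$ and is at least $1$ on $[1/8,7/8]$. Then $3/4\le\theta_1(f_0)\le1$.

*Construction for $q=4$.* Put

$$\alpha=\ell w,\qquad k=\lceil Rw^{-1/2}\ell^{-2}\rceil,\qquad h=1/(2k),\qquad v=1/(2nh\alpha^2).$$

Take a smooth nonzero function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_1,\ldots,\chi_k$ be the translates of $\chi(\cdot/h)$ to the $k$ intervals of length $h$ that partition $[1/4,3/4]$. With independent $t_i$ of law $\nu$ and independent fair signs $\epsilon_i$, set

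$$f=f_0+\sum_{i=1}^k\xi_i\chi_i,\qquad\xi_i=\alpha\epsilon_i\sqrt{t_i}.\tag{3.2}$$

Since $|\xi_i|\le\ell\sqrt w$, this is a density on $[0,1]$ with $1/2\le\theta_1\le1$. Also $\theta_2\le C+Ck\alpha\sum\sqrt{t_i}$. By Markov's inequality, with probability at least $1-\ell^{-2}$,

$$b(f)^2\le C\{1+R^2\ell^{-1}I_{1/2}(\nu)\}.\tag{3.3}$$

*Construction for $q=1,2$.* Put

$$p=\ell^{10}/\bar N,\qquad k=\lceil\ell w/p\rceil,\qquad h=\ell^3w^{1/2}R^{1-q},\qquad v=1/(2np).$$

Take a smooth $\phi\ge0$, supported in $[-3/4,3/4]$, whose integer translates sum to $1$. Let $\phi_i(y)=h^{-1}\phi((y-2)/h-i)$. Each $\phi_i$ is a density.

Let $u_1,\ldots,u_k$ be independent. Each is a constant $u_0$ plus the sum of the points, called jumps, of a Poisson process on $(0,\infty)$ with intensity $t^{1-q}\nu(dt)$. We take $u_0=0$ for $q=1$, and $u_0=\nu(\{0\})$ for $q=2$. Set

$$g=f_0+p\sum_{i=1}^ku_i\phi_i,\qquad f=g\Big/\int g.\tag{3.4}$$

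Let $\Sigma_1$ be the sum of all the jumps, and $\Sigma_{1/2}$ the sum of their square roots. The function $\sum_i\phi_i$ is constant on its support, except within $O(h)$ of its two ends. It follows that

$$\begin{aligned}
&1\le\int g\le1+p(k+\Sigma_1),\qquad\theta_2(g)\le C+Cph^{-2}(1+\Sigma_1),\\
&\theta_1(f_0)\le\theta_1(g)\le\theta_1(f_0)+C\sqrt{ph}\,(k\sqrt{u_0}+\Sigma_{1/2}).
\end{aligned}$$

Here $pk\asymp\ell w$, $ph^{-2}=o(1)$ and $phk^2\asymp R^{2-q}\ell^{-5}$. With probability at least $1-\ell^{-2}$, neither $\Sigma_1$ nor $\Sigma_{1/2}$ exceeds $2\ell^2$ times its mean. We work on this event.

For $q=2$, we have $E\Sigma_1=kI_0(\nu)\le k$ and $\Sigma_{1/2}\le\Sigma_1$. Hence $\int g=1+o(1)$, $\theta_1(f)=\theta_1(f_0)+o(1)$, and

$$b(f)^2\le C\{1+R^2\ell^{-3}I_0(\nu)\}.\tag{3.5}$$

For $q=1$, we have $E\Sigma_1=k(1+\ell)$ and $E\Sigma_{1/2}=kI_{1/2}(\nu)$. Hence $\int g=1+o(1)$, $\theta_2(f)\le C$, and

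$$b(f)\le C\{1+R\ell^{-1}I_{1/2}(\nu)^2\}.\tag{3.6}$$

*Proof of* (a). In all cases $2\le v<1/w$ and $1/v\le2\ell^{10}x$. Substitute (3.1) in (3.3), (3.5) and (3.6), and use $Rx^{1/q}\ge1$. This gives $b(f)\le\Lambda Rx^{1/q}\le R$, as required.

The same three inequalities with $\nu=\mu$ give an event $B$, depending only on the prior variables and of probability at least $1-\ell^{-2}$, on which $f\in\mathcal F_q$ and, for $q=1,2$, $\int g\le2$.

*Proof of* (b). Consider a Poisson process of intensity $2ng$, where $g=f$ for $q=4$. Except with probability $e^{-n/4}$ it has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. It suffices to compare the laws of this process under the two priors.

For $q=4$, its restrictions to the $k$ intervals are independent. On the $i$th interval, let $\mathcal L_\xi$ be the likelihood ratio of coefficient $\xi$ to coefficient $0$. Then

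$$E_0\mathcal L_\xi\mathcal L_{\xi'}=\exp(\kappa\xi\xi'),\qquad\kappa=2n\int\chi_i^2/f_0\le1/(\alpha^2v).$$

The squared $L_2$ distance between the two mixed likelihood ratios is therefore $\sum_j\kappa^j\mathfrak m_j^2/j!$, where $\mathfrak m_j$ is the difference of the $j$th moments of $\xi_i$. By Lemma 3.1, $\mathfrak m_j=0$ for $j\le4d$, and $|\mathfrak m_j|\le(\alpha^2v)^{j/2}$ for all $j$. The total variation distance over all the intervals is at most $k(\sum_{j>4d}1/j!)^{1/2}$.

For $q=1,2$, reveal the number $M_i$ of points that come from the term $pu_i\phi_i$. The process can be generated from these independent counts without knowing the prior. Each count has the law of $\sum_{j\ge1}j\Pi_j$, where the $\Pi_j$ are independent Poisson variables with means

$$\kappa_j(\nu)=\frac1{j!}\int e^{-t/v}v^{-j}t^{j+1-q}\,\nu(dt).$$

Indeed, $\Pi_j$ counts the jumps that produce exactly $j$ points. When $q=2$, the variable $\Pi_1$ also counts the points produced by $u_0$, which the atom at $0$ accounts for under the convention $0^0=1$.

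Expand the exponential. The measure $\mu-\mu_v$ is supported in $[0,v]$, has total variation norm at most $2$, and annihilates polynomials of degree at most $2d$. Thus

$$\sum_j|\kappa_j(\mu)-\kappa_j(\mu_v)|\le2\sum_{j+l>2d}\frac1{j!\,l!}\le2\sum_{j>2d}\frac{2^j}{j!}.$$

The total variation distance between two Poisson laws is at most the difference of their means. So $k$ times the last sum bounds the distance between the processes.

In both cases $k$ is at most a power of $1/w$ and $d\ge\ell$. The bounds are therefore smaller than any power of $w$, which proves (b).

*Proof of* (c). Under $\pi$, give coordinate $i$ the label $\epsilon_i$ if $q=4$, and the label $1_{\{u_i>0\}}$ if $q=1,2$. We guess the labels from $\hat f$.

For $q=4$, use the sign of $\int(\hat f-f_0)\operatorname{sgn}\chi_i$. For $q=1,2$, consider the interval of length $h/2$ centred at $2+ih$, on which only $\phi_i$ is nonzero. On $B$ its probability is either $0$ or at least $p/4$, according to the label, so we compare the integral of $\hat f$ over it with $p/8$.

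On $B$, each wrong guess contributes at least $c\ell w/k$ to $J$, and these contributions come from disjoint intervals. If $H$ is the fraction of wrong guesses, validity gives $E_\pi(H1_B)\le C/\ell$.

On the other hand, any guess of a label from $n_*=\lfloor\bar N\Lambda^{-4}\rfloor$ observations is wrong with probability at least $c$. It suffices to check this in the Poisson experiment above, where the other coordinates carry no information about the label.

- For $q=4$, the event $t_i\le2$ has probability $1/2$. On it the two signs give laws at total variation distance $o(1)$, because $n_*h\alpha^2\to0$.
- For $q=1,2$, the events $\{u_i=0,M_i=0\}$ and $\{1\le u_i\le2,M_i=0\}$ both have probability at least $c$, because $n_*p\to0$.

Apply this to the guesses made from $\hat f$ when $T\le n_*$, with fixed guesses otherwise. We get

$$c\le C/\ell+P_\pi(B^c)+P_\pi(B,\ T>n_*),$$

and (c) follows. ∎

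PROOF OF THE LOWER BOUND IN THEOREM 2.2. Suppose that an $m$-stage procedure is valid on $\mathcal F_q$ and has $E_fT\le AN_w(f)$ there. Since $N_w(f)\le\bar N$, Lemma 3.2(c) gives

$$A\ge c\Lambda^{-4}.\tag{3.7}$$

If $m>\ell$, then $R^{e_m}\le R^{1/m}\le2$, and (3.7) suffices.

Let $m\le\ell$. Put $a=2\ell^2\Lambda\max(A,1)$, and suppose that $aR^{-e_m}\le\Lambda^{-4}$. Define $x_i$ by (2.11) and put $n_i=\lfloor x_i\bar N\rfloor$. Since $e_i\ge e_m$ and $\sigma_i\ge1$, we have $2/R\le x_i\le\Lambda^{-4}$ for $i\le m$. Lemma 3.2 thus applies to every $n_i$.

The law of $T_1$ does not depend on $f$, and $f_0\in\mathcal F_q$. Markov's inequality gives

$$P_\pi(T_1>n_1)\le Ab(f_0)/a\le\ell^{-2}.$$

For $i<m$, the event $\{T_i\le n_i,\ T_{i+1}>n_{i+1}\}$ is determined by $U,X_1,\ldots,X_{n_i}$. By Lemma 3.2(b) and then Lemma 3.2(a),

$$\begin{aligned}
P_\pi(T_i\le n_i,\ T_{i+1}>n_{i+1})&\le\ell^{-2}+P_{\pi_{n_i}}(T>n_{i+1})\\
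&\le2\ell^{-2}+A\Lambda x_i^{1/q}/x_{i+1}\le3\ell^{-2}.
\end{aligned}$$

Summing over the stages, $P_\pi(T>n_m)\le3/\ell$. Since $n_m\le\bar N\Lambda^{-4}$, this contradicts Lemma 3.2(c).

Hence $\max(A,1)\ge R^{e_m}/(2\ell^2\Lambda^5)$. Together with (3.7), this gives $A\ge\ell^{-C}R^{e_m}$. ∎

PROOF OF NECESSITY IN THEOREM 2.3. If the price is bounded, (2.10) gives $\gamma\ell e_m\le C\log\ell$ for all sufficiently small $w$. Now use $e_m=1/m$ for $q=1$, and $e_m\ge q^{-m}$ for $q=2,4$. ∎

PROOF OF THEOREM 2.1(ii). This is the usual mixture argument of nonparametric testing (Ingster and Suslina (2003)). It suffices to treat the smallest class, $\mathcal F_4$.

Use (3.2) with every $t_i=1$. All these densities lie in $\mathcal F_4$ and satisfy $\|f-f_0\|\ge c\ell w$. Let $n=\lfloor\sqrt k/(\ell\alpha^2)\rfloor$ and $c_i=\int\chi_i^2/f_0\le1/k$. The second moment under $f_0$ of the mixed likelihood ratio for $n$ observations is

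$$E\Big(1+\alpha^2\sum_ic_i\epsilon_i\epsilon_i'\Big)^n\le\prod_i\cosh(n\alpha^2c_i)\le\exp(n^2\alpha^4/k)\to1,$$

where the $\epsilon_i'$ are independent copies of the signs. The two laws of the sample are therefore at total variation distance $o(1)$.

Suppose that a valid procedure has $E_{f_0}T\le n/4$. Then the event $\{T\le n,\ \|\hat f-f_0\|\le4w\}$ has probability at least $1/2$ under $f_0$, and so at least $1/3$ under the mixture. On this event $J\ge(c\ell-4)w$ under the mixture, which contradicts validity. Hence

$$A_\infty(\mathcal F_4)\ge\frac n{4N_w(f_0)}\ge c\,\ell^{-4}R^{1/2}w^{1/4}.\qquad∎$$
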